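\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rexp}{\mathfrak{R}_{\mathsf{exp}}}
\newcommand{\DOM}{\mathsf{DOM}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dd}{\mathsf{dd}}
\newcommand{\lang}{\textsf{DiPWhile+}}

\title{Deciding Accuracy of \lang\ Programs\\ under Schanuel's Conjecture: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

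\begin{document}
\maketitle

\begin{abstract}
A differentially private program is accurate if its noisy output is likely to be near the true answer. Barthe, Chadha, Krogmeier, Sistla and Viswanathan proved that, assuming Schanuel's conjecture, accuracy at all inputs and all privacy budgets is decidable for programs in the language \lang. Their theorem requires the ideal function and the input distance to be semialgebraic, the output distance to be definable in linear arithmetic, and the claimed bounds to be definable with exponentials. We give a short proof of this theorem. We write the probability of an accurate output as a finite sum of products, each with one factor for the control flow, one for the continuous noise and one for the discrete noise. The continuous factor is a supremum over a bounded number of simplices, which first-order logic expresses directly. The discrete factor is found by the shift that sums a geometric series. The only deep result we use is the theorem of Macintyre and Wilkie on the real exponential field.
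\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} protects individuals by adding noise to the results of a computation. The noise is governed by a privacy budget $\epsilon$, and a useful algorithm must come with a bound on the resulting error for every $\epsilon$. Barthe et al.~\cite{BCKSV21} gave a general definition of such accuracy claims and showed that checking them is undecidable. Their main positive result~\cite[Section~6.2]{BCKSV21} is that, under Schanuel's conjecture and suitable definability assumptions, checking them is decidable for \lang\ programs. These programs have real inputs and outputs, continuous and discrete Laplace noise, and unbounded loops over finite data.

The task is to express the probability of an accurate output by a formula over the reals with exponentiation. The existing proof does this by adapting the machinery of~\cite{BCJSV20}, which has two demanding parts:
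\begin{itemize}
\item a symbolic semantics: the program becomes a Markov chain whose states accumulate constraints on the sampled values and whose transitions carry conditional probabilities. This chain must be proved equivalent to the usual semantics;
\item closed forms: those conditional probabilities must be evaluated symbolically, and in~\cite{BCKSV21} they depend on real inputs as well as on $\epsilon$.
\end{itemize}
This paper proves the same theorem without that semantics and without a closed form for the dependence on the inputs.

\subsubsection*{Technical contributions}

The proof consists of three elementary lemmas.

\paragraph{Conditioning once.} We draw all Laplace noise in advance and fix the outcomes of all the tests that the program could make. What remains is an ordinary finite Markov chain that involves neither the noise nor the real inputs (Lemma~\ref{lem:factor}). No conditional probability of a test is ever computed.

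\paragraph{Quantifying over simplices.} A region cut out by linear tests changes shape as the inputs vary. We do not track these changes. The Laplace measure of the region is the supremum of the measures of at most $N$ disjoint generic simplices inside it, where $N$ depends only on the size of the formula. This description is already first-order (Lemma~\ref{lem:cont}). The one supremum handles unbounded regions, degenerate inputs and vanishing denominators, and the only integral we evaluate is over a simplex. This is the main simplification.

\paragraph{Shifting lattice sums.} Two translates of a set of lattice points cut out by linear tests differ only on finitely many hyperplanes. Hence the discrete Laplace measure of the set can be computed by induction on dimension (Lemma~\ref{lem:disc}).

\medskip
Together these give the theorem, along with its single-input variant. We do not revisit the separate results of~\cite{BCKSV21} that avoid Schanuel's conjecture in restricted cases.

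\section{Definition of Accuracy}

We recall the setting of~\cite{BCKSV21}. A randomized program $P_\epsilon$ has a set of inputs $\cU$ and a set of outputs $\cV$. It is meant to approximate an \emph{ideal function} $f:\cU\to\cV$, written $\mathsf{det}(P_\epsilon)$ in~\cite{BCKSV21}. We are also given an \emph{input distance} $d(u,u')$ and an \emph{output distance} $d'(u,v,v')$, both with values in $[0,\infty]$. The latter compares the outputs $v,v'$ and may depend on the input $u$. The \emph{distance to disagreement} of $u$ is
\[
\dd(u)=\inf\{d(u,u') : u'\in\cU,\ f(u')\neq f(u)\},\qquad \inf\emptyset=\infty .
\]

\begin{definition}
$P_\epsilon$ is \emph{$(\alpha,\beta,\gamma)$-accurate at $u$} if $\dd(u)>\alpha$ implies
\[
\Prob\bigl[d'(u,f(u),P_\epsilon(u))\le\gamma\bigr]\ge 1-\beta .
\]
\end{definition}

Programs in~\cite{BCKSV21} terminate almost surely. We do not need this, provided that an infinite run counts as satisfying no condition on the output.

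An accuracy claim consists of an interval $I\subseteq(0,\infty)$, whose finite endpoints are rational, and an \emph{admissible region} $\eta$. The region assigns a set $\eta(\epsilon,u)$ of triples $(\alpha,\beta,\gamma)$ to each budget and input. There are two decision problems.
\begin{description}
\item[Accuracy-at-all-inputs:] Is $P_\epsilon$ $(\alpha,\beta,\gamma)$-accurate at $u$ whenever $\epsilon\in I$, $u\in\cU$ and $(\alpha,\beta,\gamma)\in\eta(\epsilon,u)$?
\item[Accuracy-at-an-input:] The same question for one given input $u$.
\end{description}

\section{A Decidable Class of Programs}

\subsection{Theory of Reals}

A \emph{linear formula} is a first-order formula over $\langle\R,0,1,+,<\rangle$. Fourier--Motzkin elimination converts it effectively into a \emph{quantifier-free} one. This is a Boolean combination of \emph{atoms} $\lambda\sim0$, where $\lambda$ is an affine form with integer coefficients and ${\sim}\in\{<,\le,=,\ge,>\}$.

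Let $\Rexp=\langle\R,0,1,+,\times,<,\exp\rangle$. We call a set or function \emph{definable} if a first-order formula over $\Rexp$ defining it \emph{can be computed} from the data at hand. Definable functions are closed under arithmetic, exponentiation, composition and finite definable case distinctions. They are also closed under suprema and infima of nonempty bounded definable families, since ``$t$ is the least upper bound'' is a first-order statement.

Schanuel's conjecture for the reals says that $\Q(r_1,\dots,r_n,e^{r_1},\dots,e^{r_n})$ has transcendence degree at least $n$ over $\Q$ whenever $r_1,\dots,r_n\in\R$ are linearly independent over $\Q$.

\begin{theorem}[Macintyre and Wilkie~\cite{MW96}]\label{thm:mw}
If Schanuel's conjecture for the reals holds, then the first-order theory of $\Rexp$ is decidable.
\end{theorem}

\subsection{\lang\ Programs}

The Laplace distribution $\Lap(c,m)$ has density $\frac c2e^{-c|x-m|}$ on $\R$. For $m\in\Z$, the discrete Laplace distribution $\DLap(c,m)$ has mass $\frac{1-e^{-c}}{1+e^{-c}}e^{-c|z-m|}$ at $z\in\Z$.

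A \lang\ program~\cite[Section~5.2]{BCKSV21} has finitely many variables. They range over the Booleans, a finite set $\DOM\subseteq\Z$, the integers, or the reals. We call variables of the first two kinds \emph{finite}. Input and output variables have type $\DOM$ or real, and other variables start at a fixed default value.

Boolean and $\DOM$ expressions are computable functions of the finite variables. Once the finite variables are fixed, a real expression $R$ is a rational affine form in the real variables, and an integer expression $Z$ is an integer affine form in the integer variables. Programs are built from the following statements by sequencing, \textsf{if} and \textsf{while} on Boolean variables, and \textsf{exit}. Here $a$ is a positive rational and $E$ is a $\DOM$ expression.
\begin{itemize}
\item \emph{Finite assignments} give a finite variable the value of an expression.
\item \emph{Draws} sample a $\DOM$ variable. They use either the exponential mechanism, with weights $e^{a\epsilon F}$ for a computable rational score $F$, or a user-defined distribution given by formulas over $\Rexp$. In both cases the outcome probabilities depend only on the finite variables and $\epsilon$, and are definable functions of $\epsilon$.
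\item \emph{Numeric assignments} are $\mathsf r\gets R$, $\mathsf r\gets\Lap(a\epsilon,E)$ and $\mathsf r\gets\Lap(a\epsilon,\mathsf r')$ for real variables, and $\mathsf z\gets Z$ and $\mathsf z\gets\DLap(a\epsilon,E)$ for integer variables.
\item \emph{Comparisons} store $R\sim R'$, $R\sim E$, $Z\sim Z'$ or $Z\sim E$ in a Boolean variable.
\end{itemize}
Numeric assignments may not occur inside loops. Draws and comparisons may. Note that real and integer variables never meet in one statement.

\subsection{Semantics}

Programs have their usual meaning, with fresh randomness at each sampling step. Attach a variable $\xi_i\sim\Lap(a_i\epsilon,0)$ to each $\Lap$ statement and a variable $\zeta_i\sim\DLap(b_i\epsilon,0)$ to each $\DLap$ statement, where $a_i\epsilon$ or $b_i\epsilon$ is the first argument of the statement. All these variables are independent. We add unused coordinates if needed, so that neither vector $\xi$ nor $\zeta$ is empty.

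We may sample $\xi$ and $\zeta$ before the run and let each statement add its own noise variable to its mean. Indeed, the statement is executed at most once, and its noise variable is independent of everything that happens earlier.

\begin{lemma}\label{lem:factor}
Let $P_\epsilon$ be a \lang\ program, fix the values of its $\DOM$ inputs, and let $\varphi(u,y,v')$ be a linear formula, where $y$ is a tuple of real parameters. One can compute finitely many definable functions $h_\sigma(\epsilon)$ and quantifier-free linear formulas $A_\sigma$, $B_\sigma$ such that, for all $y$, all $\epsilon>0$ and all inputs $u$ with the fixed $\DOM$ values,
\[
\Prob[\varphi(u,y,P_\epsilon(u))]=\sum_\sigma h_\sigma(\epsilon)\cdot\Prob[A_\sigma(u,y,\xi)]\cdot\Prob[B_\sigma(\zeta)] .
\]
\end{lemma}

\begin{proof}
At any point of a run, each real variable holds an affine form in $(u,\xi)$ and each integer variable holds an affine form in $\zeta$. A \emph{state} records these forms, the values of the finite variables, and either the next statement or the fact that the run has ended. In the last case the state is \emph{final}.

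Explore the states from the initial one, following every outcome of every draw and comparison. The forms change only at numeric assignments. A path passes each of these at most once, and each has finitely many possible results from given forms. So only finitely many states are found, and the search terminates.

A state at a comparison performs a \emph{test}, which is an atom in $(u,\xi)$ alone or in $\zeta$ alone. To a final state with output forms $o(u,\xi)$ we attach the test $\varphi(u,y,o(u,\xi))$, made quantifier-free. Let $\sigma$ range over the assignments of truth values to all these tests. Let $B_\sigma$ say that the tests on $\zeta$ have the values given by $\sigma$, and let $A_\sigma$ say the same of the remaining tests. For fixed $u$ and $y$, the events $A_\sigma\wedge B_\sigma$ partition the values of $(\xi,\zeta)$. By independence, they have probabilities $\Prob[A_\sigma]\cdot\Prob[B_\sigma]$.

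Fix a value of $(\xi,\zeta)$ satisfying $A_\sigma\wedge B_\sigma$. Only the draws are still random. The run is therefore a Markov chain on the states, with final states absorbing, whose transition matrix $M$ is a definable function of $\epsilon$ determined by $\sigma$ alone. The output satisfies $\varphi$ exactly when the chain reaches the set $T$ of final states whose test is true under $\sigma$. The probabilities $t_s$ of reaching $T$ from each state $s$ solve
\[
t_s=1\quad(s\in T),\qquad t_s=\sum_{s'}M_{ss'}\,t_{s'}\quad(s\notin T).
\]
They form the least nonnegative solution, because by induction on $j$ any nonnegative solution dominates the probabilities of reaching $T$ within $j$ steps. Being the least nonnegative solution is a first-order condition. So the value $h_\sigma(\epsilon)$ at the initial state is definable. Averaging over $(\xi,\zeta)$ gives the identity.
\end{proof}

\section{Deciding Accuracy for \lang\ Programs}

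\subsection{Definability assumptions}

We regard $\cU$ and $\cV$ as subsets of Euclidean spaces. Following~\cite{BCKSV21}, we encode a finite distance $r$ as $(0,r)$ and $\infty$ as $(1,0)$. Comparing a distance with a real number is then a linear condition. An instance supplies formulas for $f$, $d$, $d'$ and $\eta$ such that
\begin{enumerate}
\item[(a)] $f$ is given by a formula over $\langle\R,0,1,+,\times,<\rangle$;
\item[(b)] $d$ is given by a formula over $\langle\R,0,1,+,\times,<\rangle$;
\item[(c)] $d'$ is given by a linear formula;
\item[(d)] the relation $(\alpha,\beta,\gamma)\in\eta(\epsilon,u)$ is given by a formula over $\Rexp$.
\end{enumerate}
These are the hypotheses of~\cite{BCKSV21}, except that there the formula in (d) must also obey a syntactic restriction, called parametric definability. We have no use for that restriction.

\subsection{Decidability assuming Schanuel's conjecture}

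It remains to define the two noise factors in Lemma~\ref{lem:factor}. For the continuous factor, we let the formula quantify over simplices that nearly fill the region. The proof is in Appendix~\ref{app:cont}.

\begin{lemma}\label{lem:cont}
Let $\xi_i\sim\Lap(a_i\epsilon,0)$, $1\le i\le n$, be independent, with $a_i$ positive rationals. For every quantifier-free linear formula $A(w,x)$, the function $(w,\epsilon)\mapsto\Prob[A(w,\xi)]$ is definable for $\epsilon>0$.
\end{lemma}

The discrete factor has no parameter other than $\epsilon$, and we compute it explicitly. The proof is in Appendix~\ref{app:disc}.

\begin{lemma}\label{lem:disc}
Let $\zeta_i\sim\DLap(b_i\epsilon,0)$, $1\le i\le n$, be independent, with $b_i$ positive rationals. For every quantifier-free linear formula $B(z)$, the function $\epsilon\mapsto\Prob[B(\zeta)]$ is definable for $\epsilon>0$.
\end{lemma}

\begin{example}
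The idea can be seen on $B=\{z\in\N^2: z_1\le z_2\}$ and $S=\sum_{z\in B}e^{-\epsilon(z_1+z_2)}$. Shifting $B$ by $(1,1)$ multiplies $S$ by $e^{-2\epsilon}$ and removes just the ray $z_1=0$. Hence $(1-e^{-2\epsilon})S=\sum_{j\ge0}e^{-\epsilon j}$, a sum in one dimension fewer.
\end{example}

We can now prove the theorem of Barthe et al.

\begin{theorem}\label{thm:main}
Assuming Schanuel's conjecture for the reals, Accuracy-at-all-inputs is decidable for \lang\ programs under assumptions (a)--(d).
\end{theorem}

\begin{proof}
By (c), the condition $d'(u,v,v')\le\gamma$ is a linear formula. Apply Lemma~\ref{lem:factor} to it with $y=(v,\gamma)$, once for each of the finitely many values of the $\DOM$ inputs. By Lemmas~\ref{lem:cont} and~\ref{lem:disc}, the function
\[
\pi(u,v,\gamma,\epsilon)=\Prob[d'(u,v,P_\epsilon(u))\le\gamma]
\]
is definable. The instance is positive exactly when
\begin{multline*}
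\forall\epsilon\in I\ \ \forall u\in\cU\ \ \forall(\alpha,\beta,\gamma)\in\eta(\epsilon,u):\\
\Bigl[\exists\delta>\alpha\ \forall u'\in\cU\ \bigl(f(u')\ne f(u)\to d(u,u')\ge\delta\bigr)\Bigr]
\ \to\ \pi(u,f(u),\gamma,\epsilon)\ge1-\beta ,
\end{multline*}
since the bracket says that $\dd(u)>\alpha$. By (a), (b) and (d), this is a sentence over $\Rexp$ that can be computed from the instance. Theorem~\ref{thm:mw} decides it.
\end{proof}

Substituting a given rational input for the quantified variable $u$ yields the single-input version.

\begin{corollary}
Assuming Schanuel's conjecture for the reals, Accuracy-at-an-input is decidable for \lang\ programs and rational inputs under assumptions (a)--(d).
\end{corollary}

\begin{remark}
The proof of Lemma~\ref{lem:cont} uses only that $A$ is definable and that its atoms are affine in $x$ for each fixed $w$. So in place of (c), it suffices that $d'(u,v,v')\le\gamma$ be given as a Boolean combination of comparisons affine in $v'$, with coefficients that are definable functions of $(u,v,\gamma)$. This covers relative errors such as $|v-v'|\le\gamma(1+|u|)$, which (c) excludes.
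\end{remark}

\section{Related work}

\paragraph{Decision procedures.} Theorem~\ref{thm:main}, its corollary and the shape of the final sentence are due to Barthe et al.~\cite{BCKSV21}, who build on the procedure for differential privacy in~\cite{BCJSV20}. From these papers we also take the storing of symbolic expressions in states and the linear equations for reachability. It is remarked informally in~\cite[Section~5.2]{BCKSV21} that programs of the smaller language \textsf{DiPWhile} can be rearranged to do their sampling and comparisons first. Lemma~\ref{lem:factor} develops that remark and uses it in place of their semantics.

The closed forms of those papers give something that our formulas do not. At rational parameters they lie in the decidable fragment of McCallum and Weispfenning~\cite{MW12}, which is the source of the unconditional results in~\cite{BCKSV21}. Our formulas exponentiate quantified vertex coordinates and fall outside that fragment. For loop-free programs with Gaussian noise, Bhusal et al.~\cite{BCSV25} avoid closed forms by numerical approximation, and verify privacy at a fixed $\epsilon$ outside finitely many boundary cases.

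\paragraph{Integrals over polyhedra.} The simplex integral in Appendix~\ref{app:cont} is the classical Hermite--Genocchi formula for divided differences of $\exp$. Integrating over a polytope by triangulating it is standard; see, for example,~\cite{DDKMPW13}. On the logical side, Benedikt and Libkin~\cite{BL02} express volumes of semi-linear sets in first-order logic extended with summation. We need no such extension, because the number of simplices is bounded in advance.

\paragraph{Lattice points.} Lemma~\ref{lem:disc} is a special case of the known rationality of generating functions of Presburger sets; see Barvinok and Pommersheim~\cite{BP99} and Woods~\cite{Woods15}. Reducing an exponential sum to boundary terms is also a familiar device in that area~\cite{Bar93}. We give a direct argument so that the proof depends on none of this theory.

\section{Conclusions}

We have reproved that accuracy of \lang\ programs is decidable under Schanuel's conjecture and assumptions (a)--(d). The reduction to the theory of $\Rexp$ is unconditional. It needs only a finite Markov chain, the integral of an exponential over a simplex, and a geometric-series argument. The sentences it produces are large, and we make no claim about efficiency. It would be interesting to find other noise distributions whose integrals over simplices are definable, since the supremum argument may then apply to them as well.

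\appendix

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

The law $\mu$ of $\xi$ has density $Ke^{g(x)}$, where $K=\prod_i(a_i\epsilon/2)$ and $g(x)=-\epsilon\sum_ia_i|x_i|$. On each closed orthant, $g$ is linear and nonconstant. Let $A$ have $k$ atoms, and write $A_w=\{x\in\R^n:A(w,x)\}$. By a simplex we mean an open $n$-dimensional simplex.

\paragraph{One simplex.} Let $\Delta$ be a simplex with vertices $v_0,\dots,v_n$ in one closed orthant, and put $s_i=g(v_i)$. An affine change of variables gives
\begin{equation}\label{eq:simplex}
\mu(\Delta)=K\,\bigl|\det(v_1-v_0,\dots,v_n-v_0)\bigr|\;J_n(s_0,\dots,s_n),
\end{equation}
where $J_n$ is the integral of $\exp\bigl(s_0+\sum_{i=1}^nt_i(s_i-s_0)\bigr)$ over $\{t\in\R^n: t_i>0,\ \sum_it_i<1\}$. Call $\Delta$ \emph{good} if, in addition, the $s_i$ are distinct. In that case, integrating out $t_n$ gives
\[
J_n(s_0,\dots,s_n)=\frac{J_{n-1}(s_n,s_1,\dots,s_{n-1})-J_{n-1}(s_0,s_1,\dots,s_{n-1})}{s_n-s_0},\qquad J_0(s)=e^s .
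\]
So the measure of a good simplex is a definable function of its vertices and $\epsilon$.

\paragraph{Filling the region.} Put $r=k+3n$ and $N=2^{k+n}r^n$. We claim that, for all $w$ and $\epsilon>0$,
\begin{equation}\label{eq:sup}
\mu(A_w)=\sup\Bigl\{\sum_{j=1}^m\mu(\Delta_j)\ :\ 0\le m\le N,\ \ \Delta_1,\dots,\Delta_m\subseteq A_w\text{ pairwise disjoint and good}\Bigr\}.
\end{equation}
This proves the lemma. Indeed, a simplex is given by $n(n+1)$ real numbers, and membership in it is first-order. Hence so are containment in $A_w$, disjointness and goodness, and the right side of~\eqref{eq:sup} is the supremum of a definable family.

Every sum in~\eqref{eq:sup} is at most $\mu(A_w)$. For the converse, fix $w$ and $\epsilon$, and take an open cube whose complement has measure as small as we like. Cut the cube by the $n$ coordinate hyperplanes and by the hyperplanes of those atoms that are not constant in $x$. Up to a null set, this leaves at most $2^{k+n}$ open convex polytopes. Each has at most $r$ facets, lies in one orthant, and is either contained in $A_w$ or disjoint from it.

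An $\ell$-dimensional polytope with at most $r$ facets can be triangulated with at most $r^\ell$ full-dimensional simplices. This is trivial for a point. Otherwise each facet has at most $r$ facets of its own, so we triangulate the facets by induction and join them to an interior point. Thus the part of $A_w$ in the cube is, up to a null set, a disjoint union of at most $N$ simplices, each contained in $A_w$ and in one orthant.

Finally, move the vertices of each simplex slightly into its interior so that their $g$-values become distinct. This is possible because $g$ is linear and nonconstant there. The new simplices are good and lie inside the old ones. They lose arbitrarily little measure, since~\eqref{eq:simplex} is continuous in the vertices. This proves~\eqref{eq:sup}. \qed

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

The mass of $\zeta$ at $z$ is $e^{-\epsilon\sum_ib_i|z_i|}$ times a definable function of $\epsilon$. Split $\Z^n$ according to which coordinates are negative, and change the signs of those coordinates. It then suffices to show that the convergent sum
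\[
S(B)=\sum_{z\in B}\omega(z),\qquad \omega(z)=e^{-\epsilon\langle b,z\rangle},
\]
is definable whenever $B\subseteq\N^n$ is the set of integer solutions of a given quantifier-free linear formula. (The formula includes the conditions $z_i\ge0$.) We use induction on the dimension of a given rational affine subspace $L\supseteq B$. At the start, $L=\R^n$.

Suppose that $\langle b,\cdot\rangle$ has a constant value $c$ on $L$, as it does when $\dim L=0$. Then $0\le z_i\le c/b_i$ for all $z\in B$. So we can list $B$, and $S(B)$ is a finite sum.

Otherwise, compute an integer vector parallel to $L$ and not orthogonal to $b$, and write it as $p-q$ with $p,q\in\N^n$. Then $\omega(p)\ne\omega(q)$ for all $\epsilon>0$. The sets
\[
C=(B+p)\setminus(B+q),\qquad D=(B+q)\setminus(B+p)
\]
are subsets of $\N^n$ given by quantifier-free linear formulas, and they lie in $L+p=L+q$. Since $\omega(z+z')=\omega(z)\omega(z')$,
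\begin{equation}\label{eq:shift}
\bigl(\omega(p)-\omega(q)\bigr)S(B)=S(B+p)-S(B+q)=S(C)-S(D).
\end{equation}

Let $z\in C\cup D$. Exactly one of $z-p$ and $z-q$ lies in $B$, so some atom $\lambda\sim0$ of the formula distinguishes them. The integers $\lambda(z-p)$ and $\lambda(z-q)$ then have different signs in $\{-,0,+\}$. Their difference is the constant $c_\lambda=\lambda(q)-\lambda(p)$, so $c_\lambda\ne0$ and $|\lambda(z-p)|\le|c_\lambda|$. Hence $C\cup D$ is covered by the finitely many sets
\[
H_{\lambda,j}=\{x\in L+p:\lambda(x-p)=j\},\qquad c_\lambda\ne0,\quad j\in\Z,\quad|j|\le|c_\lambda| .
\]
As $p-q$ is parallel to $L$ and $c_\lambda\ne0$, the form $\lambda$ is not constant on $L$. So each $H_{\lambda,j}$ is a rational affine subspace of dimension $\dim L-1$.

Order these subspaces, and assign each point of $C$ or $D$ to the first one that contains it. This partitions $C$ and $D$ into finitely many sets, each given by a quantifier-free linear formula and covered by the induction hypothesis. So $S(C)$ and $S(D)$ are definable, and by~\eqref{eq:shift} so is $S(B)$. \qed

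\end{document}
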